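\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\K}{\mathcal{K}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}
\title[A Short Proof of PAC-Bayes Bounds for Markov Models]{A Short Proof of the PAC-Bayes Bound for Variational Tempered Posteriors of Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Banerjee, Rao and Honnappa bound the risk of a variational tempered posterior when the data form a stationary, strongly mixing Markov chain. We give a short, self-contained proof of their theorem. The mean and the variance of the log-likelihood ratio are controlled by the same quadratic function of the Lipschitz moduli: the mean by a pointwise inequality, and the variance by a double integral. The argument repairs a step of the original proof and improves the rate from $\max(n^{-1/2},n^{\delta/2-1})$ to $\max(n^{-1/2},n^{-2/(2+\delta)})$. We also state a moment condition that the original proof uses tacitly, and show that the theorem is false without it.
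\end{abstract}
\maketitle

\section{Introduction}

This paper gives an elementary proof of a risk bound for variational Bayes (VB) with Markov data. A tempered posterior reweights the prior by a power $\alpha\in(0,1)$ of the likelihood. Its VB approximation is its Kullback--Leibler (KL) projection onto a tractable family. The question is how quickly this projection concentrates near the law of the data.

Risk bounds for tempered posteriors come from an exponential moment argument; see Zhang \cite{Z} and Bhattacharya, Pati and Yang \cite{BPY}. Alquier and Ridgway \cite{AR} and Yang, Pati and Bhattacharya \cite{YPB} carried the argument over to VB. It reduces the problem to estimating the mean and variance of the log-likelihood ratio. Banerjee, Rao and Honnappa state this reduction for dependent data \cite[Theorem 2.1]{BRH}. Their main theorem \cite[Theorem 3.1]{BRH} supplies the two estimates for stationary mixing chains under a generalized Lipschitz condition. We prove both theorems. All references to \cite{BRH} are to the arXiv version of January 2021.

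The variance estimate in \cite{BRH} starts from Ibragimov's inequality for bounded variables \cite{I}. It then uses a four-way truncation at a level depending on $n$, a lemma on the chain of consecutive pairs, and separate covariance bounds for the initial term. None of these is needed here. We use the homogeneous form of the covariance inequality, due to Davydov \cite{D}, and prove it in a few lines by Rio's method \cite{R}, which rests on Hoeffding's covariance identity. Up to its constant, the resulting variance bound for Markov log-likelihood ratios already appears in Ghosal and van der Vaart \cite[Section 4]{GV}, where it is obtained by citation.

A better variance bound does not by itself prove the theorem. The mean estimate in \cite{BRH} is linear in the Lipschitz moduli, and it reaches the stated rate through the inequality $n^{-1/(2+\delta)}<n^{-1/2}$ in \cite[eq.~(21)]{BRH}, which goes the wrong way. We replace it by a quadratic estimate, Proposition \ref{p:mean}. For independent data this amounts to a familiar bound on the symmetrized KL divergence. For Markov data the two kernels are averaged against different invariant densities, and we handle this by weighting with the smaller of the two. This is the one step for which we know no earlier source.

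Section \ref{s:conc} states the concentration bound and the two estimates. Section \ref{s:stat} contains the main theorem and discusses its hypotheses. Section \ref{s:non} applies the same estimates to non-stationary chains. The complete proofs are in Appendix \ref{a:proofs}. They use only Fubini's theorem and the inequalities of Markov, Chebyshev, Jensen, Minkowski and Cauchy--Schwarz. Appendix \ref{a:ex} holds two counterexamples, which play no part in those proofs.

\subsection{Notations and Definitions}

The data $(X_0,\dots,X_n)$ have law $P^{(n)}_{\theta_0}$, where $\theta_0\in\Theta$. Each $P^{(n)}_\theta$ has a density $p^{(n)}_\theta$ with respect to Lebesgue or counting measure, jointly measurable in $\theta$ and the data. The symbols $P$, $\E$, $\Var$ and $\|\cdot\|_s$ refer to $\theta_0$, and $\E_\theta$ refers to $\theta$. We write $\K$ for the KL divergence, and take $\log(0/0)=0$ and $0\cdot\infty=0$. For $\alpha\in(0,1)$, the log-likelihood ratio and the $\alpha$-R\'enyi divergence are
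\[
r_n(\theta)=\log\frac{p^{(n)}_{\theta_0}}{p^{(n)}_\theta}(X_0,\dots,X_n),\qquad
D(\theta)=D_\alpha(P^{(n)}_\theta,P^{(n)}_{\theta_0})=\frac{\log\E\, e^{-\alpha r_n(\theta)}}{\alpha-1}\ge0 .
\]
Thus $\E\, r_n(\theta)=\K(P^{(n)}_{\theta_0},P^{(n)}_\theta)\ge 0$. Given a prior $\pi$ and a family $\mathcal F$ of laws on $\Theta$, the tempered posterior and its VB approximation are
\[
\pi_n(d\theta)=\frac{e^{-\alpha r_n(\theta)}\pi(d\theta)}{N},\quad N=\int e^{-\alpha r_n}d\pi,
\qquad \tilde\pi_n=\arg\min_{\rho\in\mathcal F}\K(\rho,\pi_n).
\]
As in \cite{BRH}, a measurable minimizer is taken to exist.

\subsubsection{Markov chains}
If the chain has initial density $q_\theta$ and transition density $p_\theta$, then
\begin{equation}\label{e:split}
r_n(\theta)=Z+\sum_{i=1}^nY_i,\qquad
Z=\log\frac{q_{\theta_0}(X_0)}{q_\theta(X_0)},\qquad
Y_i=\log\frac{p_{\theta_0}(X_i|X_{i-1})}{p_\theta(X_i|X_{i-1})}.
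\end{equation}
For $k\ge1$, the mixing coefficient $\alpha_k$ is the supremum of $|P(G\cap H)-P(G)P(H)|$ over $t\ge1$, $G\in\sigma(X_0,\dots,X_t)$ and $H\in\sigma(X_{t+k},X_{t+k+1},\dots)$. It is convenient to set $\alpha_{-1}=\alpha_0=1$. Throughout, $\delta>0$ is fixed and $s=2+\delta$.

\section{Concentration in $\alpha$-R\'enyi Divergence}\label{s:conc}

The first result is \cite[Theorem 2.1]{BRH}. It allows any dependence among the observations.

\begin{theorem}\label{t:pac}
Suppose that $\epsilon_n>0$ and $\rho_n\in\mathcal F$ satisfy
\[
\textup{(i)}\ \int\E\,r_n\,d\rho_n\le n\epsilon_n,\qquad
\textup{(ii)}\ \int\Var(r_n)\,d\rho_n\le n\epsilon_n,\qquad
\textup{(iii)}\ \K(\rho_n,\pi)\le n\epsilon_n .
\]
Then for all $\epsilon,\eta\in(0,1)$, with probability at least $1-\epsilon-\eta$,
\[
\int D\,d\tilde\pi_n\le\frac{(1+\alpha)n\epsilon_n+\alpha\sqrt{n\epsilon_n/\eta}-\log\epsilon}{1-\alpha}.
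\]
\end{theorem}

Our proof is the standard one of \cite{AR,YPB}, applied to the single measure $\tilde\pi_n$, so that Jensen's inequality replaces the Donsker--Varadhan formula. When $n\epsilon_n>2$, the choice $\eta=1/(n\epsilon_n)$, $\epsilon=e^{-n\epsilon_n}$ gives
\begin{equation}\label{e:cor}
P\left[\frac1n\int D\,d\tilde\pi_n\le\frac{2(1+\alpha)}{1-\alpha}\,\epsilon_n\right]\ge1-\frac2{n\epsilon_n}.
\end{equation}
This is \cite[Corollary 2.1]{BRH} with the factors $2$ and $1/n$ that are omitted there; compare \cite[Corollary 2.5]{AR}.

Two propositions will verify (i) and (ii). The first bounds the mean of one increment by second moments.

\begin{proposition}\label{p:mean}
Let $q,q'$ be probability densities with the same zeros, and let $p,p'$ be transition densities with the same zeros. Put $Z=\log(q/q')(x)$ and $Y=\log(p/p')(y|x)$. Let $\E$ and $\E'$ denote integration against $q(x)p(y|x)$ and $q'(x)p'(y|x)$. If $\E Y^2<\infty$, then
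\[
\E Y\le\E|ZY|+\E Y^2+\E'Y^2 .
\]
\end{proposition}

The second bounds the variance of the sum of the increments. It does not require stationarity.

\begin{proposition}\label{p:var}
Let $Y_i$ be a function of $(X_{i-1},X_i)$ with $\|Y_i\|_s\le L$, for $1\le i\le n$. Then
\[
\Var\Big(\sum_{i=1}^nY_i\Big)\le AnL^2,\qquad A=\frac{8s}{\delta}\sum_{k\ge-1}\alpha_k^{\delta/s}.
\]
\end{proposition}

\section{Stationary Markov Models}\label{s:stat}

In this section the initial density $q_\theta$ is invariant for $p_\theta$, for every $\theta$.

\begin{assumption}\label{a:lip}
There are finite functions $M^{(t)}_k\ge0$ and $f^{(t)}_k$, for $t=1,2$ and $1\le k\le m$, such that for all $\theta_1,\theta_2,x,y$,
\begin{equation}\label{e:lip}
\Big|\log\frac{p_{\theta_1}(y|x)}{p_{\theta_2}(y|x)}\Big|\le\sum_{k=1}^mM^{(1)}_k(y,x)\,|f^{(1)}_k(\theta_2,\theta_1)|,\qquad
\Big|\log\frac{q_{\theta_1}(x)}{q_{\theta_2}(x)}\Big|\le\sum_{k=1}^mM^{(2)}_k(x)\,|f^{(2)}_k(\theta_2,\theta_1)|.
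\end{equation}
Moreover, there are constants $B,C$ and laws $\rho_n\in\mathcal F$ such that, for all $t,k,n$,
\begin{enumerate}
\item[(a)] $\int|f^{(t)}_k(\theta,\theta_0)|^{s}\rho_n(d\theta)\le C/n$;
\item[(b)] $\E_\theta[M^{(1)}_k(X_1,X_0)^{s}]\le B$ for every $\theta\in\Theta$;
\item[(c)] $\E[M^{(2)}_k(X_0)^2]<\infty$.
\end{enumerate}
\end{assumption}

Display \eqref{e:lip} together with (a) and (b) is \cite[Assumption 3.1]{BRH}, where (b) is imposed at both members of an arbitrary pair $\theta_1,\theta_2$. Item (c) is not listed there. The proof in \cite{BRH} uses the stronger moment of order $2+\delta$ when it bounds $\int\E|Z|^{2+\delta}d\rho_n$ in the same way as the transition terms.

\begin{theorem}\label{t:main}
Let the chain be stationary and satisfy Assumption \ref{a:lip}. Suppose that $\sum_{k\ge1}\alpha_k^{\delta/(2+\delta)}<\infty$ and $\K(\rho_n,\pi)=O(\sqrt n)$. Then conditions \textup{(i)--(iii)}, and hence \eqref{e:cor}, hold with
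\[
\epsilon_n=O\big(\max(n^{-1/2},\,n^{-2/(2+\delta)})\big).
\]
\end{theorem}

Since $2/(2+\delta)\ge1-\delta/2$, this contains the rate $O(\max(n^{-1/2},n^{\delta/2-1}))$ of \cite[Theorem 3.1]{BRH}. It gives $n^{-1/2}$ for $\delta\le2$ rather than $\delta\le1$, and it tends to zero for every $\delta$. The explicit formula \eqref{e:rate} in the proof also gives $\epsilon_n=O(\log n/n)$ whenever $\K(\rho_n,\pi)=O(\log n)$ and the second moments of the $f^{(t)}_k(\cdot,\theta_0)$ under $\rho_n$ are $O(1/n)$.

The next proposition shows that (c) has to be stated, and that the constant $B$ in (b) has to be read as independent of $\theta$.

\begin{proposition}\label{p:ex}
Take $\delta=1$, so that Theorem \ref{t:main} and \cite[Theorem 3.1]{BRH} both assert \textup{(i)--(iii)} with $\epsilon_n=O(n^{-1/2})$. This assertion is false if \textup{(c)} is omitted. It is also false if $B$ is allowed to depend on $\theta$.
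\end{proposition}

If (b) is known only at $\theta_0$, our proof still gives $\epsilon_n=O(n^{-1/(2+\delta)})$, on using $\E Y_1\le\|Y_1\|_s$ in place of Proposition \ref{p:mean}. This is the order that the mean calculation in \cite{BRH} establishes.

\section{Non-Stationary Markov Models}\label{s:non}

Now let the chain start from a known density, the same for every $\theta$.

\begin{theorem}\label{t:non}
Assume the first inequality in \eqref{e:lip}, item \textup{(a)} for $t=1$, and the hypotheses of Theorem \ref{t:main} on $\alpha_k$ and $\K(\rho_n,\pi)$. Assume also that
\begin{equation}\label{e:non}
\sup_{i,k,\theta}\ \E\int M^{(1)}_k(y,X_{i-1})^s\,p_\theta(y|X_{i-1})\,dy<\infty .
\end{equation}
Then the conclusion of Theorem \ref{t:main} holds.
\end{theorem}

Bounded functions $M^{(1)}_k$ satisfy \eqref{e:non}, so this includes \cite[Theorem 4.1]{BRH}.

\section{Conclusion}

For each fixed $\theta$, one quadratic quantity controls both the mean and the variance of the log-likelihood ratio. The rate then follows from a single integration against $\rho_n$. Mixing enters only through the variance. We have not treated the variants in \cite{BRH} that concern drift conditions or misspecified models.

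\appendix
\section{Proofs of the Main Results}\label{a:proofs}

\subsection{Proof of Theorem \ref{t:pac}}
By (i) and (ii), $\int\E|r_n|\,d\rho_n<\infty$. So $R=\int r_n\,d\rho_n$ is almost surely finite, with $\E R\le n\epsilon_n$ and, by Jensen's inequality, $\Var R\le n\epsilon_n$. Also $0<N<\infty$ almost surely, because $R$ is finite, $\rho_n\ll\pi$ and $\E N\le1$. By minimality,
\[
\K(\tilde\pi_n,\pi_n)\le\K(\rho_n,\pi_n)=\K(\rho_n,\pi)+\alpha R+\log N<\infty .
\]
Put $W=\int e^{(1-\alpha)D}e^{-\alpha r_n}d\pi$. The definition of $D$ gives $\E W\le1$. With $g=d\tilde\pi_n/d\pi_n$, Jensen's inequality gives
\[
\log\frac WN\ge\log\int\frac{e^{(1-\alpha)D}}{g}\,d\tilde\pi_n\ge(1-\alpha)\int D\,d\tilde\pi_n-\K(\tilde\pi_n,\pi_n).
\]
Combining the two displays with (iii),
\[
(1-\alpha)\int D\,d\tilde\pi_n\le n\epsilon_n+\alpha R+\log W .
\]
Finally, $P(W>1/\epsilon)\le\epsilon$ by Markov's inequality, and $P(R>n\epsilon_n+\sqrt{n\epsilon_n/\eta})\le\eta$ by Chebyshev's. \qed

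\subsection{Proof of Proposition \ref{p:mean}}
Let $w=\min(q,q')$. The inequality $a-b\le a\log(a/b)$, valid for $a,b>0$, gives
\[
0\le q-w\le q|Z|,\qquad (p-p')Y\le(p+p')Y^2,\qquad p'Y\le p-p'.
\]
Hence, at every point $(x,y)$,
\begin{align*}
qpY&=(q-w)pY+w(p-p')Y+wp'Y\\
&\le qp\,|ZY|+(qp+q'p')Y^2+w(p-p').
\end{align*}
Now integrate. The last term contributes zero, because $w$ depends only on $x$ and both kernels integrate to one in $y$. \qed

\subsection{Proof of Proposition \ref{p:var}}
By scaling, take $L=1$. For $u\ne0$ let $G_{i,u}=\{Y_i/u>1\}$. Then
\[
Y_i=\int_{\mathbb R}\operatorname{sgn}(u)\,1_{G_{i,u}}\,du,\qquad P(G_{i,u})\le|u|^{-s}.
\]
The covariance of two indicators is at most the probability of either event in absolute value. For $G_{i,u}$ and $G_{j,v}$ it is also at most $a=\alpha_{|i-j|-1}$ in absolute value. Since $\E|Y_iY_j|<\infty$, Fubini's theorem gives
\[
|\Cov(Y_i,Y_j)|\le\iint\min\big(a,|u|^{-s},|v|^{-s}\big)\,du\,dv=\int_0^a4h^{-2/s}\,dh=\frac{4s}\delta\,a^{\delta/s}.
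\]
The first equality holds because the integrand exceeds a level $h<a$ on a square of side $2h^{-1/s}$. Sum over $i$ and $j$, noting that each value of $|i-j|$ occurs at most $2n$ times. \qed

\subsection{Proof of Theorem \ref{t:main}}
Let $b$ be the largest of $B^{1/s}$ and the norms $\|M^{(2)}_k(X_0)\|_2$, and set
\[
L=L(\theta)=b\sum_{t,k}|f^{(t)}_k(\theta,\theta_0)| .
\]
By \eqref{e:lip}, (b), (c) and Minkowski's inequality, each of $\|Z\|_2$, $\|Y_i\|_s$ and $(\E_\theta|Y_1|^s)^{1/s}$ is at most $L$. Proposition \ref{p:mean}, applied to $(q_{\theta_0},p_{\theta_0})$ and $(q_\theta,p_\theta)$, therefore gives $\E Y_1\le3L^2$. By \eqref{e:split}, stationarity and Proposition \ref{p:var},
\[
\E\,r_n\le L+3nL^2\le1+4nL^2,\qquad
\Var(r_n)\le2\,\E Z^2+2\,\Var\Big(\sum_iY_i\Big)\le(2+2A)nL^2 .
\]
So (i)--(iii) hold with
\begin{equation}\label{e:rate}
\epsilon_n=\frac{1+\K(\rho_n,\pi)}n+(4+2A)\int L^2\,d\rho_n .
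\end{equation}
The first term is $O(n^{-1/2})$, and $A<\infty$ by the mixing hypothesis. By (a),
\[
\int L^2d\rho_n\le\Big(\int L^sd\rho_n\Big)^{2/s}=O(n^{-2/s}),
\]
which gives the stated rate. \qed

\subsection{Proof of Theorem \ref{t:non}}
Here $Z=0$. Define $L$ as above, summing over $t=1$ only and taking $b^s$ to be the supremum in \eqref{e:non}. The case $\theta=\theta_0$ of \eqref{e:non} gives $\|Y_i\|_s\le L$. Apply Proposition \ref{p:mean} with $p=p_{\theta_0}$, $p'=p_\theta$, and with $q=q'$ the density of $X_{i-1}$ under $\theta_0$. By \eqref{e:non} this gives $\E Y_i\le2L^2$. Thus $\E\,r_n\le2nL^2$ and $\Var(r_n)\le AnL^2$, and the choice \eqref{e:rate} works again. \qed

\section{Counterexamples for Proposition \ref{p:ex}}\label{a:ex}

Both examples have state space $\{1,2,\dots\}$, with $\theta_0=0$, $m=1$ and $s=3$.

\subsection{Omitting (c)}
Let $\Theta=\{0,1\}$. From $x$, the chain moves to $x+1$ with probability $a_\theta(x)$ and otherwise moves to $1$, where
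\[
a_0(x)=\Big(\frac x{x+1}\Big)^5,\qquad a_1(x)=2^{-x}.
\]
The invariant laws are $q_0(x)\propto x^{-5}$ and $q_1(x)\propto2^{-x(x-1)/2}$. Every nonzero transition probability from $x$ lies in $[e^{-4x},1]$. So \eqref{e:lip} and (b) hold with $f^{(t)}=|\theta_1-\theta_2|$, $M^{(1)}(y,x)=4x$ and $M^{(2)}=1+|\log(q_0/q_1)|$. Let $\pi$ be uniform, let $\mathcal F$ consist of the laws charging both points, and let $\rho_n(\{1\})=1/(2n)$. Then (a) holds and $\K(\rho_n,\pi)\le\log2$.

To bound $\alpha_k$, generate the chain from independent uniform variables $U_i$, moving up when $U_i\le a_0(X_{i-1})$. At time $t$, start a second copy from an independent draw from $q_0$, and drive it by the same $U_i$. This copy is stationary and independent of $X_0,\dots,X_t$. Since $a_0$ is increasing, the copies keep their order and have merged once the upper one moves to $1$. If they still differ at time $t+k$, the upper one exceeds $k$. Hence $\alpha_k\le2\sum_{x>k}q_0(x)=O(k^{-4})$, and $\sum_k\alpha_k^{1/3}<\infty$.

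However, $\log(q_0/q_1)(x)$ grows like a multiple of $x^2$. At $\theta=1$, therefore, $Z$ has finite mean and infinite variance, while every $Y_i$ is square integrable. So $\Var(r_n(1))=\infty$, and (ii) fails for every member of $\mathcal F$. \qed

\subsection{Letting $B$ depend on $\theta$}
Let $\Theta=\{0\}\cup\{1/j:j\ge2\}$. Take independent observations, so that $p_\theta(y|x)=q_\theta(y)$ and $\alpha_k=0$ for $k\ge1$, with
\[
q_0(x)=2^{-x},\qquad q_{1/j}=(1-1/j)\,q_0+(1/j)\,1_{\{j\}}.
\]
Then $\log(q_0/q_{1/j})(x)$ lies in $[1/j,2/j]$ for $x\ne j$, and in $[-j,0]$ for $x=j$. So \eqref{e:lip} holds with $f^{(t)}=\theta_1+\theta_2$ and $M^{(1)}(y,x)=M^{(2)}(y)=2y^2$, which has all moments under each $\theta$. The divergence $\K(q_0,q_{1/j})$ is positive and at least $(1-2^{-j})/j-j2^{-j}$. It is therefore at least $c/j$ for some $c>0$ and all $j\ge2$.

Let $\pi(\{1/j\})\propto e^{-j^{3/2}}$, and let $\mathcal F$ consist of the point masses at the points $1/j$. The choice $j=\lceil n^{1/3}\rceil+1$ gives (a) and $\K(\rho_n,\pi)=O(\sqrt n)$. But if the point mass at $1/j$ satisfies (i)--(iii) with $\epsilon_n=O(n^{-1/2})$, then (i) forces $j\ge c'\sqrt n$ for some $c'>0$, while (iii) forces $j=O(n^{1/3})$. This is impossible for large $n$. \qed

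\end{document}
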